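# The Price of a Reward Model: Optimal Distortion in Pluralistic Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most alignment pipelines compress pairwise comparisons into one reward model and then optimize a policy against it. When users disagree, the resulting loss of average utility is measured by *distortion*. With Bradley–Terry parameter $\beta$, the standard reward fit has distortion $e^{\Omega(\beta)}$. Nash learning, which uses no reward model, attains the optimal value $(\frac12+o(1))\beta$. We determine how much of this gap is inherent. Among all methods that learn a reward independently of the reference policy and the KL budget, the optimal distortion is $(\frac34+o(1))\beta$. The upper bound is attained by a closed-form reward that meets a system of pair-dependent margins, and it holds for all policy classes at once. The lower bound applies to randomized learners with unlimited data. For every finite $\beta$, we also give an exact variational formula for the optimum and show that it strictly exceeds the distortion of Nash learning. The same formula gives the optimal distortion of deterministic voting from pairwise win rates.

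## 1 Introduction

Reinforcement learning from human feedback (RLHF) has two stages. A reward model is fitted to comparisons, and a policy is then trained to maximize this reward while staying close to a reference policy (Christiano et al., 2017). Much of the appeal of this design is that the reward can be reused across base models, regularization strengths and decoding schemes.

A single reward cannot represent the preferences of a diverse population, which may even be cyclic. Gölz, Haghtalab and Yang (2025) quantified the consequences through *distortion*, the worst-case ratio between the best feasible average utility and the average utility achieved. If each user follows a Bradley–Terry model with parameter $\beta$, then RLHF has distortion $e^{\Omega(\beta)}$. Nash learning from human feedback (Munos et al., 2024) achieves the best possible value,
$$
D_{\rm Nash}(\beta)=\frac\beta2\coth\frac\beta2 .
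$$
However, Nash learning solves a new two-player game for every reference policy and every budget. These results leave open whether RLHF fails because of the way it fits its reward or because it uses a reward at all:

> *What is the smallest distortion that any reusable reward model can guarantee?*

We answer this question. Writing $D_{\rm rew}(\beta)$ for the optimal value, we prove that
$$
D_{\rm Nash}(\beta)<D_{\rm rew}(\beta)\le\tfrac32D_{\rm Nash}(\beta)\quad\text{for all }\beta>0,
\qquad
\lim_{\beta\to\infty}\frac{D_{\rm rew}(\beta)}{D_{\rm Nash}(\beta)}=\frac32 .
\tag{1}
$$

The upper bound comes from a choice of margins. It would be enough for the reward gap between any two responses to be at least the net win rate of one over the other, but preference cycles can make this impossible. We lower each margin by an amount that the data certify to be small relative to the welfare of the second response. The lowered margins can always be met.

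**Contributions.**

1. We show that no reward learner, randomized or not, has distortion below the *cyclic ratio* $\Lambda(\beta)$. This is the largest welfare ratio that cyclically symmetric win rates can conceal (Theorem 4.2).
2. We give a closed-form reward with distortion at most $\frac32D_{\rm Nash}$ on every policy class (Theorem 5.3). It needs no knowledge of $\beta$. A sampled version has an error bound independent of the number of responses (Theorem 7.2).
3. We prove that $D_{\rm rew}(\beta)=\Lambda(\beta)$ for every $\beta$ (Theorem 5.5).
4. We show that $\Lambda(\beta)=(\frac34+o(1))\beta$ and that $\Lambda(\beta)>D_{\rm Nash}(\beta)$ for every $\beta$ (Theorem 6.2 and Proposition 6.3).

**Organization.** Sections 2 and 3 cover prior work and the model. Section 4 proves the lower bound and Section 5 the upper bounds. Section 6 evaluates the cyclic ratio, which completes the proof of (1). Section 7 treats voting, large response spaces and multiple prompts.

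## 2 Related Work

Our results connect the distortion of alignment, distortion in voting, and learning with pair-dependent margins.

**Distortion of Alignment.** We use the model of Gölz et al. (2025), with one comparison per user. We also use two of their ideas: the linear bound on win rates in Lemma 3.1, and the fact that many mild supporters of a response look like a few intense ones. Oko et al. (2026) show that RLHF with reward clipping has distortion $O(\beta)$ when the comparisons are drawn from the reference policy. Their bound deteriorates with the mismatch between the sampling distribution and that policy. To our knowledge, no reward was previously known to have distortion polynomial in $\beta$ uniformly over reference policies, and no lower bound above $D_{\rm Nash}$ was known for arbitrary randomized reward learners.

Brodkey, Tamez and Roth (2026) study groupwise distortion. Axiomatic limitations of reward fitting are studied by Ge et al. (2024) and by Hollender and Kraiczy (2026). Halpern et al. (2026) survey the area.

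**Distortion in Voting.** Distortion was introduced by Procaccia and Rosenschein (2006). In the noise model used here, Alipour and Goyal (2026) bound the distortion of the Borda and Copeland rules by $\beta\coth(\beta/2)=2D_{\rm Nash}$. They also prove a lower bound of $(\frac58-\epsilon)\beta$ for deterministic rules based on finite-precision win rates. Corollary 7.1 shows that, given exact win rates, the optimal constant is $\frac34$. Paths of length two in the comparison graph, which our reward uses, are a familiar tool in metric distortion (Anshelevich et al., 2018; Munagala and Wang, 2019).

**Margins and Potentials.** Pair-dependent margins are standard in structured prediction (Tsochantaridis et al., 2005) and have been used in preference optimization (Amini et al., 2024). Ours are computed from the win rates alone. A system of margins can be met exactly when no cycle has positive total margin. This classical criterion underlies the theory of cyclic monotonicity (Rockafellar, 1966), and we use it in Theorem 5.5.

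## 3 Preliminaries

**Populations.** Let $\mathcal Y$ be a finite set of responses. A *policy* is a distribution $\pi$ on $\mathcal Y$, and we write $g(\pi)=\mathbb E_{x\sim\pi}[g(x)]$ for any function $g$ on $\mathcal Y$. A *population* $\mathcal D$ is a distribution over utility vectors $u\in[0,1]^{\mathcal Y}$. A user with utilities $u$ prefers $x$ to $y$ with probability $1/(1+e^{-\beta(u_x-u_y)})$. Set
$$
f(t)=\tanh(\beta t/2),\qquad L=f'(0)=\beta/2,\qquad \kappa=f(1),
$$
so that $D_{\rm Nash}=L/\kappa$. The function $f$ is odd, increasing, $L$-Lipschitz, and strictly concave on $[0,\infty)$. The *welfare* and the *advantage matrix* of $\mathcal D$ are
$$
W(x)=\mathbb E[u_x],\qquad A(x,y)=\mathbb E[f(u_x-u_y)]=2\,\mathbb P(x\succ y)-1 .
$$

**Reward learners.** The data are $n$ independent comparisons, each made by a fresh user. The pairs are drawn from a distribution $\nu$ that gives positive probability to every pair of distinct responses. The law of the data therefore depends on $\mathcal D$ only through $A$.

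A *reward learner* is any map, possibly randomized, from the data to a function $r\colon\mathcal Y\to\mathbb R$. It may depend on $\mathcal Y$, $\beta$ and $\nu$, but not on the reference policy or the budget. The maximum likelihood fit used in RLHF is one example.

**Distortion.** A reference policy $\pi_{\rm ref}$ and a budget $\tau\ge0$ define the feasible set
$$
\Pi=\{\pi:\mathrm{KL}(\pi\,\|\,\pi_{\rm ref})\le\tau\}.
$$
Let $\pi_r$ maximize $r(\pi)$ over $\Pi$, with ties broken toward the smallest KL divergence. The distortion of a learner is
$$
\sup_{\mathcal Y,\,\nu,\,\mathcal D,\,\pi_{\rm ref},\,\tau}\ \limsup_{n\to\infty}\ \frac{\max_{\pi\in\Pi}W(\pi)}{\mathbb E[W(\pi_r)]},
$$
where $0/0=1$. We define $D_{\rm rew}(\beta)$ as the infimum of this quantity over all reward learners.

**A linear bound.** The following inequality is due to Gölz et al. (2025).

**Lemma 3.1.** *For all $x,y\in\mathcal Y$, we have $\kappa W(y)\le L\,W(x)+A(y,x)$.*

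*Proof.* Let $a,b\in[0,1]$, and note that $\kappa\le L$. If $b\ge a$, concavity gives $f(b-a)\ge\kappa(b-a)\ge\kappa b-La$. If $b<a$, the Lipschitz bound gives $f(b-a)\ge L(b-a)\ge\kappa b-La$. Take $a=u_x$ and $b=u_y$, and average over users. ∎

The Nash policy is one against which no feasible policy has positive expected advantage. Its guarantee follows by averaging Lemma 3.1.

## 4 Limits of Reward-Based Alignment

We first identify what the comparisons cannot reveal, and then turn this into a lower bound for every learner.

### 4.1 Cyclic Populations

**Definition 4.1 (Cyclic ratio).** A population on $\mathbb Z_k$, with $k\ge2$, is *cyclic* if $A(i+1,j+1)=A(i,j)$ for all $i,j\in\mathbb Z_k$. The *cyclic ratio* $\Lambda(\beta)$ is the supremum of $W(1)/W(0)$ over all $k\ge2$ and all cyclic populations on $\mathbb Z_k$ with $W(0)>0$.

Only the advantage matrix is required to be symmetric. The welfare may vary around the cycle. Constant utilities show that $\Lambda\ge1$.

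### 4.2 A Lower Bound for All Reward Learners

**Theorem 4.2 (Lower bound).** *For every $\beta>0$, every reward learner has distortion at least $\Lambda(\beta)$.*

On a single cycle, every reward fails to increase along some edge. A randomized learner can make this failure unlikely on any given edge, so one cycle is not enough. We therefore take a product of many cycles and hide one good response among a small Hamming ball of bad ones. By concentration of measure, almost every such ball contains responses with very high reward.

*Proof.* Fix a cyclic population $\mathcal D_\circ$ on $\mathbb Z_k$, with advantage matrix $A_\circ$ and welfare $W_\circ$, such that $W_\circ(0)>0$. Fix $\eta\in(0,1)$ and let $J=\lceil1/\eta\rceil$. Choose $N$ so large that $m=k^N$ satisfies
$$
\lfloor\eta m/J\rfloor\ge\frac{\eta m}{2J},\qquad \frac{2J^2}{\eta}\,e^{-\eta^2N}\le\eta .
$$
Let $\mathcal Y=\mathbb Z_k^N$, with Hamming distance $d_H$, and fix any admissible $\nu$.

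*The instances.* For $s\in\mathcal Y$, define a population $\mathcal D_s$ as follows. Draw $j\in\{1,\dots,N\}$ uniformly and $v\sim\mathcal D_\circ$, and set $u_x=v_{x_j-s_j}$. Since $\mathcal D_\circ$ is cyclic, the advantage matrix of $\mathcal D_s$ is
$$
\frac1N\sum_{j}A_\circ(x_j-s_j,\,y_j-s_j)=\frac1N\sum_jA_\circ(x_j,y_j),
$$
which does not depend on $s$. Hence the learned reward has the same law under every $\mathcal D_s$.

The welfare is $W_s(x)=\frac1N\sum_jW_\circ(x_j-s_j)$. Let $y_s=s+(1,\dots,1)$ and $B_s=\{x:d_H(x,s)\le\eta N\}$. Then $y_s\notin B_s$, and
$$
W_s(y_s)=W_\circ(1),\qquad W_s(x)\le W_\circ(0)+\eta\quad\text{for }x\in B_s .
\tag{2}
$$
Let $\pi_{\rm ref}$ be uniform on $M_s=B_s\cup\{y_s\}$, and let $\tau=\log|M_s|$. The feasible policies are then exactly those supported on $M_s$. The selected policy $\pi_{r,s}$ is uniform on the maximizers of $r$ in $M_s$.

*Concentration.* Let $s$ be uniform on $\mathcal Y$, and let $T\subseteq\mathcal Y$ have density $p>0$. Put $a=\mathbb E[d_H(s,T)]$. Changing one coordinate of $s$ changes $d_H(s,T)$ by at most one. By the bounded differences inequality (McDiarmid, 1989), a deviation of at least $t$ from $a$ in a given direction has probability at most $e^{-2t^2/N}$. Thus
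$$
p\le e^{-2a^2/N},\qquad \mathbb P(B_s\cap T=\emptyset)\le e^{-2(\eta N-a)_+^2/N}.
$$
Multiplying these bounds and using $a^2+(\eta N-a)_+^2\ge\eta^2N^2/2$ gives
$$
\mathbb P(B_s\cap T=\emptyset)\le e^{-\eta^2N}/p .
\tag{3}
$$

*A fixed reward rarely selects $y_s$.* Fix $r$ and list the responses by decreasing reward, breaking ties arbitrarily. Let $T_1,\dots,T_J$ be the first $J$ consecutive blocks of size $\lfloor\eta m/J\rfloor$. Since $y_s$ is uniform, it lies in one of these blocks with probability at most $\eta$. By (3) and the choice of $N$, the ball $B_s$ misses some block with probability at most $\eta$.

If neither event occurs, $B_s$ contains $J$ distinct responses with reward at least $r(y_s)$. In that case $\pi_{r,s}(y_s)\le1/(J+1)\le\eta$. Therefore
$$
\mathbb E_s[\pi_{r,s}(y_s)]\le3\eta\qquad\text{for every }r.
\tag{4}
$$

*Averaging.* By (2), we have $W_s(\pi_{r,s})\le W_\circ(0)+\eta+\pi_{r,s}(y_s)$. Average over $s$ and over the common law of $r$, and apply (4). For each $n$, some $s$ then satisfies
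$$
\mathbb E[W_s(\pi_{r,s})]\le W_\circ(0)+4\eta .
$$
Since $\mathcal Y$ is finite, one $s$ does so for infinitely many $n$. The point mass at $y_s$ is feasible, so the distortion is at least $W_\circ(1)/(W_\circ(0)+4\eta)$. Let $\eta\to0$ and take the supremum over $\mathcal D_\circ$. ∎

The proof uses little about the policy optimizer. It applies whenever the selected policy is supported on $M_s$ and its probabilities there are a non-decreasing function of the reward. This covers KL-regularized optimization and best-of-$n$ sampling with uniform tie-breaking.

A fixed number $q$ of reward models does not help either. Summing (4) over them bounds the average welfare of the best of the $q$ resulting policies by $W_\circ(0)+(3q+1)\eta$.

## 5 Welfare Bounds via Pair-Dependent Margins

By Lemma 3.1, a reward with $r(y)-r(x)\ge A(y,x)$ for all pairs would match Nash learning. No such reward exists if the advantages around some cycle have a positive sum. We now lower these margins enough to make them feasible.

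### 5.1 A Closed-Form Reward

**Definition 5.1 (Two-step reward and margins).** For a matrix $A$, let
$$
h_1(x)=\max_zA(x,z),\qquad h_2(x)=\max_z\big[A(x,z)+h_1(z)\big].
$$
The *two-step reward* and its *margins* are
$$
r^\star(x)=\frac{h_1(x)+h_2(x)}2,\qquad \gamma(y,x)=A(y,x)-\frac{h_2(x)}2 .
$$

These quantities can be computed in $O(|\mathcal Y|^2)$ operations. The next lemma explains why the discount $h_2(x)/2$ is affordable.

**Lemma 5.2 (Two-step certificate).** *For every population and every $x$, we have $h_2(x)\le L\,W(x)$.*

*Proof.* Fix $z$ and $z'$. Since $u_{z'}\ge0$ and $f$ is increasing, odd and $L$-Lipschitz,
$$
f(u_x-u_z)+f(u_z-u_{z'})\le f(u_z)-f(u_z-u_x)\le Lu_x .
$$
Averaging gives $A(x,z)+A(z,z')\le LW(x)$. Now maximize over $z$ and $z'$. ∎

**Theorem 5.3 (Welfare bound).** *The two-step reward meets every margin: $r^\star(y)-r^\star(x)\ge\gamma(y,x)$ for all $x,y$. Moreover, for every population and all policies $\pi,\pi'$,*
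$$
W(\pi')\le\tfrac32D_{\rm Nash}\,W(\pi)+\frac{r^\star(\pi')-r^\star(\pi)}{\kappa}.
\tag{5}
$$

Around any cycle, $h_2$ at each response is at least the sum of the next two advantages. Every advantage is counted twice in this way, so discounts of $h_2/2$ cancel the whole cycle. This is the source of the factor $1+\frac12$.

*Proof.* Taking $z=x$ in both maxima gives $h_1(y)\ge A(y,x)$ and $h_2(y)\ge A(y,x)+h_1(x)$. Hence
$$
r^\star(y)\ge A(y,x)+\tfrac12h_1(x)=r^\star(x)+\gamma(y,x).
\tag{6}
$$
Combining Lemma 3.1, inequality (6) and Lemma 5.2 yields
$$
\kappa W(y)\le LW(x)+\tfrac12h_2(x)+r^\star(y)-r^\star(x)\le\tfrac32LW(x)+r^\star(y)-r^\star(x).
$$
Average over $x\sim\pi$ and $y\sim\pi'$, and divide by $\kappa$. ∎

The bound makes no assumption on the policy class, not even convexity. Any error in maximizing the reward enters additively, and so does estimation error.

**Corollary 5.4 (Estimated win rates).** *Suppose $\|\widehat A-A\|_\infty\le\epsilon$, where the norm is entrywise, and let $\widehat r$ be the two-step reward of $\widehat A$. If $\widehat\pi$ maximizes $\widehat r$ over any set $\Pi$ of policies, then*
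$$
\sup_{\pi\in\Pi}W(\pi)\le\tfrac32D_{\rm Nash}\,W(\widehat\pi)+2\epsilon/\kappa .
$$

*Proof.* Inequality (6) holds for any matrix, and in particular for $\widehat A$. Repeat the previous proof using $A\le\widehat A+\epsilon$ and $\widehat h_2\le h_2+2\epsilon$. ∎

### 5.2 The Exact Optimum

In a cyclic population, $r^\star$ is constant. Theorem 5.3 therefore gives $W(1)\le\frac32D_{\rm Nash}W(0)$, and so
$$
\Lambda\le\tfrac32D_{\rm Nash}.
\tag{7}
$$
It also shows that $W(0)=0$ forces $W(1)=0$. Thus $W(1)\le\Lambda W(0)$ holds in every cyclic population.

**Theorem 5.5 (Exact distortion of reward learning).** *For every advantage matrix $A$, there is a reward $r_A$ such that every population with matrix $A$ satisfies*
$$
W(y)\le\Lambda W(x)+r_A(y)-r_A(x)\qquad\text{for all }x,y.
\tag{8}
$$
*Furthermore, $D_{\rm rew}(\beta)=\Lambda(\beta)$ for every $\beta>0$.*

We use the smallest margins that imply (8). Different edges of a cycle may have different worst-case populations. Rotating and mixing these populations produces a single cyclic population, to which the definition of $\Lambda$ applies.

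*Proof.* Let $K$ be the set of pairs $(A',W')$ that arise from populations on $\mathcal Y$. It is the convex hull of a continuous image of $[0,1]^{\mathcal Y}$, and is therefore compact. Define
$$
G(y,x)=\max\{W'(y)-\Lambda W'(x):(A,W')\in K\},
$$
and give the directed edge $x\to y$ the weight $G(y,x)$.

*No cycle has positive weight.* Loops have non-positive weight because $\Lambda\ge1$. Consider a cycle $(x_i)_{i\in\mathbb Z_k}$ with $k\ge2$. For each $i$, let $\mathcal D_i$ be a population with matrix $A$ that attains $G(x_{i+1},x_i)$.

Define a population on $\mathbb Z_k$ by drawing $i$ uniformly, drawing $u\sim\mathcal D_i$, and setting $v_j=u_{x_{i+j}}$. Its advantage at $(j,l)$ is $\frac1k\sum_iA(x_{i+j},x_{i+l})$, so it is cyclic. Its welfare $\overline W$ therefore satisfies
$$
\frac1k\sum_iG(x_{i+1},x_i)=\overline W(1)-\Lambda\overline W(0)\le0 .
$$

Let $r_A(y)$ be the largest weight of a walk ending at $y$, allowing the empty walk. This is finite because no cycle has positive weight. Appending an edge shows that $r_A(y)\ge r_A(x)+G(y,x)$, which proves (8).

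*Learning from samples.* Let $\widehat A$ be the empirical advantage matrix, with value zero on unobserved pairs. Set $\epsilon_n=n^{-1/3}$ and
$$
K_n=\{(A',W')\in K:\|A'-\widehat A\|_\infty\le\epsilon_n\}.
$$
If $K_n$ is empty, the learner returns zero. Otherwise it returns a reward $\widehat r$ that comes within $1/n$ of minimizing the worst-case hinge loss
$$
V_n(r)=\max_{x,y}\ \max_{(A',W')\in K_n}\big[W'(y)-\Lambda W'(x)-r(y)+r(x)\big]_+ .
$$

Fix an instance with true pair $(A,W)$. Every pair of responses is sampled with positive probability, so $\|\widehat A-A\|_\infty\le\epsilon_n$ with probability tending to one. On this event, $K_n$ contains $(A,W)$, and every matrix appearing in $K_n$ is within $2\epsilon_n$ of $A$. By (8) and compactness of $K$, we then have $V_n(r_A)\le\delta_n$ for a deterministic sequence $\delta_n\to0$.

Consequently $V_n(\widehat r)\le\delta_n+1/n$ on this event. Averaging over a welfare-optimal feasible policy and $\pi_{\widehat r}$ gives
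$$
\max_{\pi\in\Pi}W(\pi)\le\Lambda W(\pi_{\widehat r})+\delta_n+1/n .
$$
The learner therefore has distortion at most $\Lambda$. Theorem 4.2 gives the reverse inequality. ∎

## 6 Analysis of the Cyclic Ratio

It remains to construct cyclic populations with a large welfare ratio. Both $A$ and $W$ are linear in the population, and rescaling affects neither cyclicity nor the ratio $W(1)/W(0)$. We may therefore work with finite positive measures on utility vectors and normalize at the end.

### 6.1 Building Blocks

Identify $\mathbb Z_k$ with $\{0,\dots,k-1\}$, and let $e_i$ be the standard basis vectors. For a vector $\chi$, write $\partial\chi(i,j)=\chi(i)-\chi(j)$. Let $E_{ij}$ be the matrix with entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$, and zeros elsewhere. Put
$$
S(i,j)=\operatorname{sign}(i-j),\qquad \phi(i)=\frac{2(k-1-i)}k,\qquad \kappa'=f(1/2),\qquad c=2\kappa'-\kappa,
$$
where $\operatorname{sign}(0)=0$. Strict concavity of $f$ gives $c>0$.

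**Lemma 6.1.**

1. *For every $\chi\ge0$ and $\delta\in(0,1]$, there is a measure $\sigma_{\chi,\delta}$ with matrix $\partial\chi$ and $W(1)=\chi(1)/\kappa$. Its welfare $W(0)$ tends to $\chi(0)/L$ as $\delta\to0$.*
2. *For $i\ne j$, a unit mass at $t_{ij}=e_i+\frac12e_j$ has matrix $cE_{ij}+\partial(\kappa e_i+\kappa'e_j)$.*
3. *The matrix $Q=S+\partial\phi$ is invariant under cyclic shifts, and $Q(1,0)=1-2/k$.*

*Proof.* (1) A unit mass at $te_i$ has matrix $f(t)\,\partial e_i$. Place mass $\chi(0)/f(\delta)$ at $\delta e_0$, and mass $\chi(i)/\kappa$ at $e_i$ for each $i\ne0$. The matrix is $\partial\chi$, and $W(0)=\chi(0)\delta/f(\delta)\to\chi(0)/L$.

(2) The matrix of $t_{ij}$ agrees with $\partial(\kappa e_i+\kappa'e_j)$ except on the pair $\{i,j\}$. At $(i,j)$, the two matrices equal $\kappa'$ and $\kappa-\kappa'$, which differ by $c$.

(3) Let $1\le s\le k-1$. If $i-j=s$, then $Q(i,j)=1-2s/k$. If $i-j=s-k$, then $Q(i,j)=-1-2(s-k)/k=1-2s/k$. Thus $Q(i,j)$ depends only on $i-j$ modulo $k$. ∎

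### 6.2 Tightness of the Factor 3/2

**Theorem 6.2 (Asymptotics of the cyclic ratio).** *As $\beta\to\infty$,*
$$
\Lambda(\beta)\ge\tfrac34\beta-O\big(\sqrt{\beta\log\beta}\big).
$$

The matrix $Q$ is that of the classical Condorcet cycle, in which all rotations of a ranking are equally common. We realize it by a very asymmetric population. One group ranks the responses in a fixed order, with utility zero for response $0$ and utility close to one for all others. The remaining users mostly support a single response each, and they restore the symmetry of the win rates. This support is mild for response $0$ and intense for every other response.

*Proof.* Let $k=\lceil\sqrt{\beta/\log\beta}\,\rceil$ and $g=3\log\beta/\beta$. Take $\beta$ large enough that $k\ge2$, $kg\le1$ and $c\ge\frac12$. Define
$$
u_0=0,\qquad u_i=1-(k-i)g\quad(1\le i\le k-1).
$$
For $i>j$ we have $u_i-u_j\ge g$, and hence
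$$
0\le\epsilon_{ij}:=1-f(u_i-u_j)\le2e^{-\beta g}=2\beta^{-3}.
$$

Place unit mass at $u$ and, for each $i>j$, mass $\epsilon_{ij}/c$ at $t_{ij}$. By Lemma 6.1(2), this measure has matrix $S+\partial\psi$, where
$$
\psi=\sum_{i>j}\frac{\epsilon_{ij}}c\,(\kappa e_i+\kappa'e_j).
$$
Each response belongs to $k-1$ pairs, so $0\le\psi\le\zeta$ coordinatewise, with $\zeta=4k\beta^{-3}$. For the same reason, this measure contributes at most $\zeta$ to $W(0)$.

Now add $\sigma_{\chi,\delta}$ with $\chi=\phi+\zeta-\psi$, which satisfies $0\le\phi\le\chi\le\phi+\zeta$. The total matrix is exactly $S+\partial\phi=Q$, so the population is cyclic. Its welfare satisfies
$$
W(1)\ge u_1+\phi(1)\ge3-kg-\frac4k,\qquad
\lim_{\delta\to0}W(0)\le\zeta+\frac{\phi(0)+\zeta}{L}.
$$
It follows that
$$
\Lambda\ge\frac\beta2\cdot\frac{3-kg-4/k}{2-2/k+(1+L)\zeta}.
$$
Each of $kg$, $1/k$ and $(1+L)\zeta$ is $O(\sqrt{\log\beta/\beta})$, which proves the claim. ∎

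### 6.3 Strict Separation at Every Noise Level

**Proposition 6.3.** *For every $\beta>0$, we have $\Lambda(\beta)>D_{\rm Nash}(\beta)$.*

*Proof.* Take $k=5$ and $u=(0,\frac12,1,1,1)$. Let $A_u$ be the matrix of a unit mass at $u$. Comparing entries gives
$$
A_u+c\,(E_{32}+E_{42}+E_{43})=cS+(\kappa-\kappa')\,\partial(0,1,2,2,2).
$$
By Lemma 6.1(2), unit masses at $u,t_{32},t_{42},t_{43}$ therefore have total matrix $cQ-\partial\chi$ for some vector $\chi$. Adding a constant, we may assume $\chi>0$. Adding $\sigma_{\chi,\delta}$ then gives a cyclic population with matrix $cQ$.

The three vectors $t_{ij}$ vanish at responses $0$ and $1$. The $(1,0)$ entry of the matrix thus gives $\kappa'+\chi(1)-\chi(0)=3c/5$. Hence
$$
\kappa W(1)=\frac\kappa2+\chi(1)=\chi(0)+\frac{3c}5-\frac c2=\chi(0)+\frac c{10}.
$$
Since $W(0)\to\chi(0)/L$ as $\delta\to0$, we obtain
$$
\Lambda\ge\frac L\kappa\Big(1+\frac{c}{10\,\chi(0)}\Big)>D_{\rm Nash}. \qquad\text{∎}
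$$

Theorem 5.5, inequality (7), Theorem 6.2 and Proposition 6.3 together prove (1). In particular, the two-step reward is asymptotically optimal, including its leading constant.

## 7 Extensions and Discussion

### 7.1 Deterministic Voting

A deterministic *win-rate rule* selects one response $x(A)$ as a function of the advantage matrix. Its distortion is the supremum of $\max_yW(y)/W(x(A))$ over all response sets and populations.

**Corollary 7.1.** *The optimal distortion of deterministic win-rate rules is $\Lambda(\beta)=(\frac34+o(1))\beta$. Selecting a maximizer of $r^\star$ has distortion at most $\frac34\beta\coth\frac\beta2$.*

*Proof.* The upper bounds follow from (8) and (5). For the lower bound, suppose a rule selects $x$ on the matrix of a cyclic population with welfare $W$. Rotate the population by $x$. The matrix is unchanged, so the rule still selects $x$. This response now has welfare $W(0)$, while $x+1$ has welfare $W(1)$. ∎

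Producing one reward that serves every policy class is thus no harder, in the worst case, than naming a single winner deterministically.

### 7.2 Large Response Spaces

For language models, we cannot maximize over all responses, and a learned preference model is accurate only on average. Let $\mu$ be a distribution on $\mathcal Y$. Let $\widehat A\colon\mathcal Y^2\to[-1,1]$ be a fixed function that vanishes on the diagonal and satisfies
$$
\mathbb E_{\mu\otimes\mu}\big[(\widehat A-A)^2\big]\le\epsilon^2 .
$$
Draw independent *anchors* $z_1,\dots,z_N\sim\mu$, and define
$$
\widehat h_1(x)=\max_i\widehat A(x,z_i),\qquad
\widehat h_2(x)=\max_i\big[\widehat A(x,z_i)+\widehat h_1(z_i)\big],\qquad
\widehat r=\tfrac12(\widehat h_1+\widehat h_2).
$$

**Theorem 7.2 (Sampled two-step reward).** *Let $C\ge1$, $0<\epsilon\le1/C$ and $N=\lceil\sqrt{C/\epsilon}\,\rceil$. Let $\pi'\le C\mu$ be a fixed policy, and let $\pi\le C\mu$ be a policy that may depend on the anchors. Then, with expectations over the anchors,*
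$$
W(\pi')\le\tfrac32D_{\rm Nash}\,\mathbb E[W(\pi)]+\frac{\mathbb E[\widehat r(\pi')-\widehat r(\pi)]+8\sqrt{C\epsilon}}{\kappa}.
$$

Lemma 5.2 remains valid when the maxima are restricted to the anchors. A margin can now be missed, but only if adding the second response to the anchors would increase a maximum. Exchangeability makes this rare.

*Proof.* Write $\Delta=|\widehat A-A|$, and let
$$
\xi(y,x)=\tfrac12\big[\widehat A(y,x)-\widehat h_1(y)\big]_++\tfrac12\big[\widehat A(y,x)+\widehat h_1(x)-\widehat h_2(y)\big]_+ .
$$
As in (6), we have $\widehat A(y,x)\le\widehat r(y)-\widehat r(x)+\frac12\widehat h_2(x)+\xi(y,x)$. Lemmas 3.1 and 5.2 then give
$$
\kappa W(y)\le\tfrac32LW(x)+\widehat r(y)-\widehat r(x)+\Delta(y,x)+\tfrac12\max_i\Delta(x,z_i)+\tfrac12\max_{i,j}\Delta(z_i,z_j)+\xi(y,x).
$$

Average over $y\sim\pi'$, $x\sim\pi$ and the anchors. To control the three terms involving $\Delta$, apply Cauchy–Schwarz and the density bounds, and bound each squared maximum by the sum of squares. These terms contribute at most $C\epsilon$, $\frac12\sqrt{CN}\,\epsilon$ and $\frac12N\epsilon$, respectively.

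To bound $\xi$, fix $y$ and draw $x=z_0\sim\mu$ independently of the anchors. The first bracket is at most $2$. It is positive only if index $0$ uniquely maximizes $\widehat A(y,z_i)$ over $0\le i\le N$, which has probability at most $1/(N+1)$.

The second bracket is at most $4$. It is positive only if deleting index $0$ strictly lowers
$$
\max_{0\le i,j\le N}\big[\widehat A(y,z_i)+\widehat A(z_i,z_j)\big].
$$
At most two indices have this property, so this has probability at most $2/(N+1)$. Since $\xi\ge0$ and $\pi\le C\mu$, the term $\xi$ contributes at most $5C/(N+1)$.

Finally, $C\le\sqrt{C/\epsilon}\le N\le2\sqrt{C/\epsilon}$. The total error is therefore at most $C\epsilon+N\epsilon+5C/N\le8\sqrt{C\epsilon}$. ∎

Once $\widehat h_1$ is stored at the anchors, evaluating this reward takes $N$ calls to the preference model, whatever the size of $\mathcal Y$.

### 7.3 Multiple Prompts and Other Noise Models

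**Multiple prompts.** Compute $r^\star$ separately for each prompt. The constants in (5) do not depend on the prompt, so the inequality can be averaged over any prompt distribution. The guarantee therefore also holds for constraints that couple the prompts, such as a shared parameterization or a budget on the average KL divergence.

**Other noise models.** Lemmas 3.1 and 5.2 hold user by user. They require only that $f$ be odd, non-decreasing and $L$-Lipschitz, with $f(t)\ge\kappa t$ on $[0,1]$. The same reward thus has distortion at most $3L/(2\kappa)$ when each user has a different, unknown link function with these properties.

## 8 Conclusion

The exponential distortion of RLHF can be avoided by changing the reward alone. A closed-form reward comes within a factor $3/2$ of Nash learning on every policy class. Some loss relative to Nash learning is unavoidable at every noise level, and the factor $3/2$ cannot be improved as $\beta\to\infty$.

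Our lower bound concerns rewards chosen independently of the reference policy, with one comparison per user. We do not determine the optimum for a learner that knows the reference policy but not the budget. Whether $\Lambda(\beta)$ has a closed form at finite $\beta$ also remains open.
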